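# A Location-Invariant Predictor with Exact Exceedance Probability beyond the Sample for Generalized Pareto Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A level that should be exceeded with probability $\tau$ is usually computed from data, and the next observation then exceeds it with a different probability. Order statistics avoid this error, but cannot reach levels $\tau<1/(n+1)$. McRobie (2013) asked whether some location–scale equivariant predictor attains such a level exactly for every generalized Pareto distribution, when location, scale and extreme value index are all unknown. Existing constructions are approximate. We show that an exact predictor exists if and only if $n\ge3$. First, we cancel the location by taking differences of order statistics, derive a parameter-free differential identity for these differences, and use it to construct an explicit randomized predictor. Second, we remove the randomization. We also construct predictors that are exact for every real extreme value index and, for heavy tails, have the same normal limit as the maximum likelihood quantile estimator.

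## 1 Introduction

Flood defences, capital reserves and design loads are specified as levels that a future observation should exceed with a small probability. Estimation error changes the probability that is actually delivered. This discrepancy has been studied in insurance by Gerrard and Tsanakas [7], in market risk by Pitera and Schmidt [14], and for weather extremes by Jewson et al. [8].

Formally, let $X_1,\dots,X_n$ be an i.i.d. sample with order statistics $X_{(1)}\le\dots\le X_{(n)}$, and let $X_0$ be a further independent observation. We seek a finite statistic $\widehat Q$ such that
$$\mathbb P(X_0>\widehat Q)=\tau \tag{1}$$
for every distribution in the model. This property is called *probability matching*.

There are two classical ways to achieve (1). By exchangeability, an order statistic works when $\tau=j/(n+1)$, which is the basis of conformal prediction [18]. Below $1/(n+1)$, that method returns $+\infty$ with positive probability. By invariance, every level is attainable in a location–scale family of known shape [7, 15].

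Extrapolation beyond the data, however, relies on the generalized Pareto family [13], whose shape, the extreme value index $\gamma$, is unknown. McRobie [10, Section 3] therefore posed the following problem.

> For any $\tau<1/(n+1)$, find a location–scale equivariant function of the order statistics that satisfies (1) for every generalized Pareto distribution.

He constructed predictors for $n\ge3$ that are exact in the limits $\gamma\to\pm\infty$ and approximate in between. To our knowledge, the existence of an exact solution has remained open.

Our starting point is the *difference extrapolation* that Yu et al. [20], following Dekkers and de Haan [3], use for extremal quantile treatment effects. It adds to a threshold a difference of quantiles, multiplied by a factor that depends on the location-invariant statistic of Fraga Alves [6]. We apply this scheme to the three largest observations and treat the factor as an unknown function. Location and scale then cancel from (1), and one equation remains for each $\gamma$.

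Two further ingredients solve these equations simultaneously. The first is a second-order differential operator that produces statistics with mean zero for all $\gamma$. The use of such operators goes back to Wijsman's work on similar tests [19]. The second is a way to replace randomization by rapid oscillation in the data. The classical purification theorem [5] handles finitely many distributions and does not apply here, so we use an iteration modelled on convex integration [4]. The result is analogous to the existence of measurable similar tests in the Behrens–Fisher problem [9].

Other work has aimed at approximate or conservative calibration. It includes asymptotic corrections at fixed levels [1], numerical bias reduction for generalized Pareto value-at-risk [14], calibrating priors [8], and extreme conformal prediction [12]. McRobie [11] obtained exactly unbiased invariant estimators of $\gamma$ itself.

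We make two contributions. First, we settle McRobie's problem: for every $\tau<1/(n+1)$, a solution exists exactly when $n\ge3$. Second, we show that exactness has no first-order cost in large heavy-tailed samples, provided $\log(1/\tau)=o(\sqrt n)$.

Section 2 gives the background. Section 3 constructs the randomized predictor, Section 4 treats non-randomized predictors and their asymptotics, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Extreme Value Theory

**Definition 1 (Generalized Pareto distribution).** For $\mu,\gamma\in\mathbb R$ and $\sigma>0$, the distribution $\mathrm{GP}(\mu,\sigma,\gamma)$ has survival function
$$\bigl(1+\gamma(x-\mu)/\sigma\bigr)_+^{-1/\gamma},\qquad x\ge\mu,$$
read as $e^{-(x-\mu)/\sigma}$ when $\gamma=0$. Its quantile function is denoted by $q$.

We use three standard facts.

(i) *Threshold stability.* The event $X_0>X_{(n-k)}$ has probability $(k+1)/(n+1)$. Condition on this event and on $X_{(n-k)}$. Then $X_0-X_{(n-k)}$ and the $k$ sample excesses over $X_{(n-k)}$, taken in random order, are i.i.d. $\mathrm{GP}(0,\sigma',\gamma)$, where $\sigma'=\sigma+\gamma(X_{(n-k)}-\mu)$.

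(ii) *An identity of Stein type* [17]. The survival function of $Y\sim\mathrm{GP}(0,\sigma,\gamma)$ is $\sigma+\gamma y$ times its density. Hence, by Fubini's theorem,
$$\mathbb E\bigl[h(Y)-(\sigma+\gamma Y)h'(Y)\bigr]=0 \tag{2}$$
whenever $h\in C^1[0,\infty)$, $h(0)=0$ and $\mathbb E|(1+Y)h'(Y)|<\infty$.

(iii) *Limits of upper order statistics* [2, Theorem 2.1.1]. In the maximum domain of attraction with index $\gamma$, the $k$ largest observations converge jointly, after an affine normalization, to $((\Gamma_i^{-\gamma}-1)/\gamma)_{i\le k}$. Here the $\Gamma_i$ are the arrival times of a unit Poisson process.

### 2.2 Probability Matching

**Definition 2 (Exact predictor).** A *predictor* is a real-valued Borel function $\widehat Q$ of the order statistics and an independent uniform variable $U$, such that replacing the data $x$ by $ax+b$, with $a>0$, replaces $\widehat Q$ by $a\widehat Q+b$. It is *non-randomized* if it does not depend on $U$. It is *exact at level $\tau$* if (1) holds under $\mathrm{GP}(\mu,\sigma,\gamma)$ for all $\mu,\gamma\in\mathbb R$ and $\sigma>0$.

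Thus the event $X_0>\widehat Q$ is location invariant. McRobie's problem asks for a non-randomized exact predictor. Throughout, we write $\kappa=(n+1)\tau$ and assume $0<\kappa<1$.

## 3 Randomized Difference Extrapolation Predictor

This section carries out the first step. We define the predictor and then show that it is well defined and exact.

### 3.1 Definition of the Predictor

For $n\ge3$, consider
$$\widehat Q=X_{(n-2)}+\bigl(X_{(n)}-X_{(n-2)}\bigr)e^{T},\qquad V=\frac{X_{(n-1)}-X_{(n-2)}}{X_{(n)}-X_{(n-2)}}, \tag{3}$$
where, given the data, $T\ge0$ is drawn from a distribution function $\varphi(\cdot,V)$. The quantity $-\log V$ is the Fraga Alves statistic of the three largest observations.

Let $Y_0>Y_1>Y_2$ be an ordered sample from $\mathrm{GP}(0,1,\gamma)$. Write $\mathbb E_\gamma$ for expectation under the law of
$$(t,v)=\bigl(\log(Y_0/Y_1),\,Y_2/Y_1\bigr)\in\Omega:=[0,\infty)\times(0,1).$$
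This law is absolutely continuous. By fact (i),
$$(n+1)\,\mathbb P(X_0>\widehat Q)=\mathbb E_\gamma\varphi. \tag{4}$$

To choose $\varphi$, define an operator on functions on $\Omega$ by
$$\mathcal L\Phi=-v(1-v)\Phi_{vv}-2(1-ve^{-t})\Phi_{tv}+(1-e^{-t})(\Phi_t-\Phi_{tt}). \tag{5}$$
For $\varepsilon>0$, put $s=\varepsilon t$ and $b(s)=3s+e^{-s}-1$. Let $\langle\cdot\rangle$ denote the uniform average over $\lambda\in[1,300]$. We take
$$\Phi^\varepsilon(t,v)=-v\log\bigl(v+(1-v)e^{-4s}\bigr)-(1-v)\bigl\langle\log\bigl(1-v+ve^{-\lambda b(s)}\bigr)\bigr\rangle,$$
$$\varphi=\kappa+(1-\kappa)\,\mathcal L\Phi^\varepsilon. \tag{6}$$
As $t$ grows, $\Phi^\varepsilon$ moves slowly from zero to the entropy $-v\log v-(1-v)\log(1-v)$, which $\mathcal L$ maps to the constant $1$. The numerical constants serve only to make $\varphi$ increasing in $t$.

### 3.2 Finite-Sample Properties of the Predictor

We begin with the identity on which the paper rests. With $\partial_i=\partial/\partial y_i$, let
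$$L=(y_0-y_1)\partial_0\partial_1+(y_1-y_2)\partial_1\partial_2+(y_2-y_0)\partial_2\partial_0 .$$

**Lemma 1.** *Let $Y_0,Y_1,Y_2$ be i.i.d. $\mathrm{GP}(0,\sigma,\gamma)$. Let $\Psi$ be smooth on $[0,\infty)^3$ and vanish whenever a coordinate is zero. Suppose that $\bigl(\prod_{i\in I}(1+y_i)\partial_i\bigr)\Psi$ is integrable under the law of $(Y_0,Y_1,Y_2)$ for every $I\subset\{0,1,2\}$. Then $\mathbb E\,L\Psi(Y_0,Y_1,Y_2)=0$.*

The operator $\mathcal L$ is the scale-invariant form of $L$. Call a smooth function $\Phi$ on $\Omega$ *admissible* if $\Phi(0,v)=0$ and the functions $\Phi_t/(v(1-v))$, $\Phi_{tv}$ and $\mathcal L\Phi$ are bounded.

**Lemma 2.** *If $\Phi$ is admissible, then $\mathbb E_\gamma\mathcal L\Phi=0$ for every $\gamma\in\mathbb R$.*

It remains to check that (6) is a proper distribution function.

**Lemma 3.** *There are absolute constants $\varepsilon_0\in(0,1/900]$ and $c>0$ such that, for $0<\varepsilon\le\varepsilon_0$:*

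1. *$\Phi^\varepsilon$ is admissible and $|\mathcal L\Phi^\varepsilon(0,v)|\le610\varepsilon$;*
2. *$\mathcal L\Phi^\varepsilon(t,v)\to1$ as $t\to\infty$, and $1-\mathcal L\Phi^\varepsilon$ is Lebesgue integrable on $\Omega$;*
3. *$\partial_t\mathcal L\Phi^\varepsilon\ge c\,\varepsilon^2(1-ve^{-t})e^{-4\varepsilon t}$ on $\Omega$.*

**Theorem 1.** *Let $n\ge3$, $0<\tau<1/(n+1)$ and $0<\varepsilon\le\min\{\varepsilon_0,\kappa/1220\}$. Then $\varphi(\cdot,v)$ in (6) is a distribution function on $[0,\infty)$ for each $v$, and the predictor (3) is exact at level $\tau$.*

The same predictor is asymptotically valid outside the model, without a second-order condition or a choice of threshold.

**Corollary 1.** *Fix $\kappa$ and $\varepsilon$ as in Theorem 1. For every continuous distribution in a maximum domain of attraction, the predictor (3) satisfies $(n+1)\,\mathbb P(X_0>\widehat Q)\to\kappa$.*

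**Remark 1.** Some levels can be reached by a simpler construction. Split the sample at random into $B\ge1$ triples and $n_1\ge2$ other observations, and let $X'>X''$ be the two largest of the latter. For each triple, put $R_j=(\max-\min)/(\mathrm{median}-\min)$. Given $X_0>X'$, fact (i) shows that $(X_0-X'')/(X'-X''),R_1,\dots,R_B$ are i.i.d. and continuous. Hence
$$X''+(X'-X'')\max_jR_j$$
is exact at level $1/((n_1+1)(B+1))$. For $n=100$ and $B=16$, this level is $1/901$. This construction stops at levels of about $12/n^2$.

## 4 Non-Randomized Predictors

This section carries out the second step and then studies accuracy in large samples.

### 4.1 Existence of Non-Randomized Predictors

The following theorem answers McRobie's question.

**Theorem 2.** *Let $0<\tau<1/(n+1)$. If $n\ge3$, there is a Borel function $W:(0,1)\to[1,\infty)$, depending only on $\kappa$, such that*
$$\widehat Q=X_{(n-2)}+\bigl(X_{(n)}-X_{(n-2)}\bigr)\,W\!\left(\frac{X_{(n-1)}-X_{(n-2)}}{X_{(n)}-X_{(n-2)}}\right)$$
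*is exact at level $\tau$. If $n\le2$, no predictor, randomized or not, is exact at level $\tau$.*

The same method extracts a uniform variable from the smallest observations.

**Lemma 4.** *For $n\ge5$, there is a location–scale invariant Borel function of $X_{(1)},\dots,X_{(5)}$ which, under every generalized Pareto distribution, is uniform on $(0,1)$ and independent of $(X_0,X_{(5)},\dots,X_{(n)})$.*

Consequently, any predictor based on $X_{(5)},\dots,X_{(n)}$ can be made non-randomized without changing its joint law with $X_0$.

### 4.2 Asymptotic Properties of Exact Predictors

A predictor based on three observations cannot be accurate. The one in Theorem 1 equals the sample maximum with positive probability and is otherwise typically very large. The next theorem shows that exactness does not force such behaviour in large samples.

**Theorem 3.** *Suppose $0<\tau_n<1/(n+1)$ and $\log(1/\tau_n)=o(\sqrt n)$. There are non-randomized predictors $\widehat Q_n$, $n\ge3$, each exact at level $\tau_n$, such that under every $\mathrm{GP}(\mu,\sigma,\gamma)$ with $\gamma>0$,*
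$$\frac{\sqrt n}{\log(1/\tau_n)}\left(\frac{\widehat Q_n}{q(1-\tau_n)}-1\right)\xrightarrow{d}\mathcal N\bigl(0,(1+\gamma)^2\bigr).$$

**Remark 2.** The variance $(1+\gamma)^2$ is that of the maximum likelihood estimator of $\gamma$ [16], so the limit is that of the maximum likelihood quantile estimator. The condition on $\tau_n$ is the usual one for consistent extrapolation; compare [20, Lemma 2]. The restriction $\gamma>0$ concerns only the limit law. Exactness holds for all real $\gamma$.

## 5 Conclusion

We showed that three observations are necessary and sufficient for exact probability matching beyond the sample in the generalized Pareto family. Differences of order statistics remove the location, their ratios remove the scale, and a differential identity removes the extreme value index. For heavy tails, exactness is compatible with the first-order accuracy of maximum likelihood.

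Two questions remain. First, our non-randomized predictors are limits of rapidly oscillating functions, and we prove only that they are Borel measurable. We do not know whether continuous ones exist. Second, the results are theoretical, and the constants have not been optimized or tested numerically. Lemma 1 provides a large linear space of mean-zero statistics, over which one could search for exact predictors that are accurate in moderate samples.

## References

[1] O. E. Barndorff-Nielsen and D. R. Cox. Prediction and asymptotics. *Bernoulli* 2, 1996.

[2] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[3] A. L. M. Dekkers and L. de Haan. On the estimation of the extreme-value index and large quantile estimation. *Ann. Statist.* 17, 1989.

[4] C. De Lellis and L. Székelyhidi. The Euler equations as a differential inclusion. *Ann. of Math.* 170, 2009.

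[5] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1951.

[6] M. I. Fraga Alves. A location invariant Hill-type estimator. *Extremes* 4, 2001.

[7] R. Gerrard and A. Tsanakas. Failure probability under parameter uncertainty. *Risk Analysis* 31, 2011.

[8] S. Jewson, T. Sweeting and L. Jewson. Reducing reliability bias in assessments of extreme weather risk using calibrating priors. *Adv. Stat. Climatol. Meteorol. Oceanogr.* 11, 2025.

[9] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

[10] A. McRobie. Probability-matching predictors for extreme extremes. arXiv:1307.7682, 2013.

[11] A. McRobie. Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918, 2013.

[12] O. C. Pasche, H. Lam and S. Engelke. Extreme conformal prediction: reliable intervals for high-impact events. Preprint, 2025.

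[13] J. Pickands. Statistical inference using extreme order statistics. *Ann. Statist.* 3, 1975.

[14] M. Pitera and T. Schmidt. Estimating and backtesting risk under heavy tails. arXiv:2010.09937, 2020.

[15] T. A. Severini, R. Mukerjee and M. Ghosh. On an exact probability matching property of right-invariant priors. *Biometrika* 89, 2002.

[16] R. L. Smith. Estimating tails of probability distributions. *Ann. Statist.* 15, 1987.

[17] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[18] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[19] R. A. Wijsman. Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1958.

[20] X. Yu, S. Huang, J. Liu, J. Tang, B. Wang, Y. Zhang and T. Zhao. A location-invariant estimator of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2609.04018, 2026.

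## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $D=1-ve^{-t}$, so that $\max\{1-v,\,1-e^{-t}\}\le D\le1$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $A_i=1-(\sigma+\gamma y_i)\partial_i$. The cyclic sum of $(\sigma+\gamma y_0)(y_1-y_2)$ is zero, so
$$L=A_0(y_1-y_2)\partial_1\partial_2+A_1(y_2-y_0)\partial_2\partial_0+A_2(y_0-y_1)\partial_0\partial_1 .$$
The function $(y_1-y_2)\partial_1\partial_2\Psi$ vanishes at $y_0=0$. Applying (2) conditionally on $(Y_1,Y_2)$ shows that the first term of $L\Psi$ has mean zero. The other two terms are treated in the same way. ∎

*Proof of Lemma 2.* On $\{y_0>y_1>y_2>0\}$, let $\Psi=y_1\Phi(\log(y_0/y_1),y_2/y_1)$. The operators $y_0\partial_0$, $y_1\partial_1$ and $y_2\partial_2$, applied to $\Psi$, act on $\Phi$ as $\partial_t$, $1-\partial_t-v\partial_v$ and $v\partial_v$. Substitution gives $L\Psi=\mathcal L\Phi$.

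We use smooth cutoffs $0\le\zeta\le1$ with compact support, equal to one on sets that exhaust their domain. On $(0,\infty)$, we choose them with $x\zeta'$ and $x^2\zeta''$ uniformly bounded. On $(0,1)$, we impose the same bounds with $v(1-v)$ in place of $x$.

First suppose that $\Phi$ has compact support in $(0,\infty)\times(0,1)$. Lemma 1 applies to $\zeta(y_1)\Psi$, extended by zero, and
$$L(\zeta\Psi)-\zeta L\Psi=\zeta'(y_1)\bigl((y_0-y_1)\partial_0+(y_1-y_2)\partial_2\bigr)\Psi .$$
The right side is uniformly bounded and tends to zero pointwise. Dominated convergence gives $\mathbb E_\gamma\mathcal L\Phi=0$.

For a general admissible $\Phi$, we have $|\Phi|\le Ctv(1-v)$ and $|\Phi_v|\le Ct$. Moreover,
$$\begin{aligned}
\mathcal L(\zeta(v)\Phi)-\zeta\mathcal L\Phi&=-v(1-v)(2\zeta'\Phi_v+\zeta''\Phi)-2D\zeta'\Phi_t,\\
\mathcal L(\zeta(t)\Phi)-\zeta\mathcal L\Phi&=-2D\zeta'\Phi_v+(1-e^{-t})(\zeta'\Phi-2\zeta'\Phi_t-\zeta''\Phi).
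\end{aligned}$$
The first expression is uniformly bounded for bounded $t$, and the second is uniformly bounded on $\Omega$. Both tend to zero pointwise. Cut off in both variables, and then remove the cutoff in $v$ followed by the cutoff in $t$, using dominated convergence each time. ∎

### A.2 Proof of Lemma 3

Write $\Phi=\Phi^\varepsilon$, and let dots denote derivatives in $s$. Note that $2\le\dot b\le3$, $\ddot b=e^{-s}$ and $2s\le b\le3s$. Put
$$a=\frac1{1-v+ve^{4s}},\qquad z=z_\lambda=\frac1{v+(1-v)e^{\lambda b}}.$$
Then $e^{-4s}\le a\le1$ and $e^{-\lambda b}\le z\le1$. Differentiation gives $\Phi_t=\varepsilon g$, where
$$\begin{aligned}
g&=v(1-v)\bigl(4a+\dot b\langle\lambda z\rangle\bigr),\\
g_v&=4\bigl((1-v)a^2-va\bigr)+\dot b\,\bigl\langle\lambda\bigl((1-v)z-vz^2\bigr)\bigr\rangle,\\
I:=-v(1-v)g_{vv}&=2v(1-v)\bigl(4e^{4s}a^3+\dot b\langle\lambda e^{\lambda b}z^3\rangle\bigr).
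\end{aligned}$$
We also have
$$\dot a=-4ve^{4s}a^2=-4a+4(1-v)a^2,\qquad \dot z=-\lambda\dot b(1-v)e^{\lambda b}z^2=-\lambda\dot b(z-vz^2). \tag{7}$$

**Step 1: Parts 1 and 2.** Integrating $I$ in $s$ yields
$$-v(1-v)\Phi_{vv}=1-(1-v)a^2-v\langle z^2\rangle .$$
Therefore $|1-\mathcal L\Phi|\le C(a+\langle z\rangle)$. The right side tends to zero as $t\to\infty$. It is integrable on $\Omega$, because $\int_0^1a\,dv=4s/(e^{4s}-1)$ and similarly for $z$. Admissibility follows from the formulas above. Finally, $g=305v(1-v)$ at $s=0$, so $\mathcal L\Phi(0,v)=-610\varepsilon(1-v)(1-2v)$.

**Step 2: The leading term of the derivative.** By (5),
$$\varepsilon^{-1}\partial_t\mathcal L\Phi=I+e^{-t}(g-2vg_v)+\varepsilon J,$$
where
$$J=-2D\dot g_v+(1-2e^{-t})\dot g-\varepsilon(1-e^{-t})\ddot g .$$
The function $g$ is concave in $v$ and vanishes at $v=0$, so $g-2vg_v\ge-g$. For $\varepsilon\le1/900$, we have $4s\le t$ and $\lambda b\le t$. The lower bounds on $a$ and $z$ then give $I\ge2e^{-t}g$. Hence
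$$\varepsilon^{-1}\partial_t\mathcal L\Phi\ge I/2+\varepsilon J. \tag{8}$$

**Step 3: The correction term.** Define the non-negative quantities
$$P=16va,\qquad R=\bigl\langle(\lambda^2\dot b^2-\lambda\ddot b)(1-v)z\bigr\rangle,\qquad M=e^{-s}\langle\lambda vz^2\rangle,$$
noting that $\lambda^2\dot b^2-\lambda\ddot b\ge3$. Since $v(1-v)(a^2+\langle z^2\rangle)\le CI$, equation (7) gives
$$\dot g_v=P-R-M+O(I),\qquad \dot g=-(1-v)P-vR+O(I),\qquad|\ddot g|\le C(P+R),$$
with absolute constants. As $1-2e^{-t}\le1-e^{-t}\le D$, it follows for small $\varepsilon$ that
$$J\ge D\,(2M+R/2-4P)-CI. \tag{9}$$
We claim that
$$2M+R/2-4P\ge ce^{-4s}-CI. \tag{10}$$
We use $4P\le64e^{-4s}$ and $vz_1+(1-v)e^bz_1=1$, and distinguish two cases.

Suppose $vz_1\ge1/2$. Then $vz_1^2\ge1/4$. Differentiating $z_\lambda^2$ in $\lambda$ shows that $v(z_1^2-z_\lambda^2)\le CbI$. Since $be^{-s}$ is bounded and $\langle\lambda\rangle>150$, we obtain $2M\ge75e^{-s}-CI$. This gives (10).

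Suppose $vz_1<1/2$. Then $(1-v)z_1>e^{-b}/2$, and so $(1-v)z_\lambda\ge e^{-\lambda b}/2$. Restricting the average to $\lambda\le7/6$ gives $R\ge ce^{-7s/2}$. Thus $4P\le R/4$ once $s$ exceeds an absolute constant $s_0$. For $s\le s_0$, we have $1-v\ge e^{-3s_0}/2$, and hence $I\ge cv\ge cP$. In both ranges, (10) follows.

**Step 4: Synthesis.** Combining (8)–(10),
$$\varepsilon^{-1}\partial_t\mathcal L\Phi\ge(1/2-C\varepsilon)I+c\varepsilon De^{-4s}.$$
This proves part 3 for sufficiently small $\varepsilon_0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

By Lemma 3, $\varphi(\cdot,v)$ is continuous and increasing, starts at a value of at least $\kappa/2$, and tends to one. It is therefore a distribution function on $[0,\infty)$, with an atom at zero. Lemma 2 gives $\mathbb E_\gamma\varphi=\kappa$, and (4) proves Theorem 1.

For the corollary, let $Z_0>\dots>Z_3$ be the four largest of $X_0,\dots,X_n$. By exchangeability,
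$$(n+1)\,\mathbb P(X_0>\widehat Q)=\mathbb E\,\varphi\left(\log\frac{Z_0-Z_3}{Z_1-Z_3},\frac{Z_2-Z_3}{Z_1-Z_3}\right).$$
The ratios $\Gamma_i/\Gamma_4$, $i\le3$, are uniform order statistics. By fact (iii), the argument of $\varphi$ therefore converges to the law that defines $\mathbb E_\gamma$. Since $\varphi$ is bounded and continuous, the expectation tends to $\kappa$. ∎

### A.4 Proof of Theorem 2

We repeatedly add to $\varphi$ mean-zero terms that oscillate in $v$, until only the values zero and one remain. These terms must also act on the atom at $t=0$, whereas admissible functions vanish there. Step 1 provides the boundary correction that reconciles the two requirements.

**Step 1: A family of characteristic curves.** Put $\rho=e^{-t/2}$ and $w=(1-v)/\rho$. Adjoining the line $\rho=0$ enlarges $\Omega$ to
$$\Omega^*=\{(\rho,w):0\le\rho\le1,\ w>0,\ \rho w<1\}.$$
In these coordinates, $\partial_v=-\rho^{-1}\partial_w$ and $\partial_t=\mathcal T:=(w\partial_w-\rho\partial_\rho)/2$. Substitution in (5) gives $\mathcal L(\rho H)=\rho\,\mathcal MH$, where
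$$\mathcal M=w(w-v\rho)\partial_w^2-D\,\partial_w\partial_\rho+(1-\rho^2)(\mathcal T-\tfrac12)(\tfrac32-\mathcal T).$$
The coefficients of $\mathcal M$ are smooth on $\Omega^*$, and its principal symbol is a non-degenerate quadratic form. For $\rho>0$, this follows from (5) and $D^2>v(1-v)(1-e^{-t})$. At $\rho=0$, the coefficient of $\partial_\rho^2$ is zero and that of $\partial_w\partial_\rho$ is $-1$.

With $(y_0,y_1,y_2)=(e^t,1,v)$, define
$$\theta=\max_{y_2\le\xi\le y_1}\frac{(y_0-\xi)(y_1-\xi)(\xi-y_2)}{\xi^3}.$$
The function being maximized is a cubic in $1/\xi$ with real roots, so its maximizer $\xi$ is unique, interior and non-degenerate. Writing $\xi=1-\rho wu$ turns it into $w^2u(1-u)(1-\rho^2\xi)\xi^{-3}$, with $0\le u\le1$. Hence $\theta$ extends smoothly to $\Omega^*$, with $\theta=w^2/4$ at $\rho=0$.

At the maximizer, $\partial_i\log\theta=1/(y_i-\xi)$. In particular, $\theta_w>0$. For each $\rho$, the range of $\theta$ is $(0,\infty)$. Thus $(\rho,\theta)$ maps $\Omega^*$ diffeomorphically onto $[0,1]\times(0,\infty)$. Furthermore,
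$$\sum_{\rm cyc}\frac{y_0-y_1}{(y_0-\xi)(y_1-\xi)}=\sum_{\rm cyc}\Bigl(\frac1{y_1-\xi}-\frac1{y_0-\xi}\Bigr)=0,$$
so the principal symbols of $L$, $\mathcal L$ and $\mathcal M$ vanish on $d\theta$. By continuity, this also holds for $\mathcal M$ at $\rho=0$. In the coordinates $(\rho,\theta)$, we therefore have
$$\mathcal M=\alpha\,\partial_\rho\partial_\theta+\beta\,\partial_\theta+(\text{terms without }\partial_\theta),$$
and $\alpha$ never vanishes, by non-degeneracy.

Let $B$ solve the linear equation $\alpha B_\rho+\beta B=0$ with $B=1$ at $\rho=1$. It is smooth on $\Omega^*$. For every smooth function $G$,
$$\mathcal L\bigl(\rho B\,G(\theta)\bigr)=\rho\,G(\theta)\,\mathcal MB. \tag{11}$$
No derivative of $G$ appears on the right.

**Step 2: Oscillating perturbations.** Let $A$ be smooth with compact support in $\Omega$, where the support may meet $t=0$. Put
$$\Phi_N^1=\frac{A(t,v)\cos(Nv)}{N^2v(1-v)}.$$
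Then $\mathcal L\Phi^1_N-A\cos(Nv)$ and its $t$-derivative are $O(1/N)$, and they vanish outside the support of $A$.

Define $G_N$ by requiring $G_N(\theta)=\Phi_N^1$ on the line $t=0$. It is supported in a fixed compact interval, with $G_N=O(N^{-2})$ and $G_N'=O(N^{-1})$. Set
$$\Phi_N=\Phi_N^1-\rho B\,G_N(\theta).$$
This function vanishes at $t=0$. It has the form $\rho H$, where $H$ is smooth and supported in a compact set $K\subset\Omega^*$ that does not depend on $N$. On $K$, we have $\rho\le Cv(1-v)$. Since $(\rho H)_t=\rho(\mathcal T-\frac12)H$ and $(\rho H)_{tv}=-\mathcal TH_w$, the function $\Phi_N$ is admissible. By Lemma 2 and (11),
$$\mathbb E_\gamma\mathcal L\Phi_N=0,\qquad\mathcal L\Phi_N=A\cos(Nv)+r_N,\qquad|r_N|+|\partial_tr_N|\le\frac{C\rho}{N}\mathbf 1_K. \tag{12}$$

**Step 3: The iteration.** Let $\mathcal C$ be the class of smooth functions $\varphi$ on $\Omega$ such that:

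- $\mathbb E_\gamma\varphi=\kappa$ for all $\gamma$;
- $\varphi(0,v)>0$ and $\lim_{t\to\infty}\varphi(t,v)=1$ for all $v$;
- $\varphi_t/\rho$ has a positive lower bound on $K\cap\Omega$ for every compact $K\subset\Omega^*$.

By Lemma 3, the function (6) belongs to $\mathcal C$. Call it $\varphi_0$.

Choose $\zeta_j,\chi_j\in C_c^\infty(0,1)$ such that $0\le\zeta_j\le1$, $\zeta_j\to1$ pointwise, $|\chi_j'|\le1/2$, and $\chi_j(u)\to u(1-u)/4$ uniformly. Given $\varphi_j\in\mathcal C$, put $A_j=\zeta_j(v)\chi_j(\varphi_j)$. By Dini's theorem, $\varphi_j\to1$ as $t\to\infty$, locally uniformly in $v$. Hence $A_j$ has compact support. Also,
$$|A_j|\le\varphi_j/2,\qquad|\partial_tA_j|\le\partial_t\varphi_j/2.$$

Let $d_j=\mathcal L\Phi_N$ be the perturbation of Step 2 for $A=A_j$. By (12), $\varphi_{j+1}=\varphi_j+d_j$ belongs to $\mathcal C$ for all large $N$. Use the norm and inner product of $L^2(\Omega,e^{-t}dt\,dv)$. By (12) and the Riemann–Lebesgue lemma, we may choose $N$ so that, in addition,
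$$\max_{i\le j}|(d_j,\varphi_i)|\le2^{-j},\qquad\|d_j\|^2\ge\tfrac12\|A_j\|^2-2^{-j},\qquad\Bigl|\iint_\Omega d_j\,dt\,dv\Bigr|\le2^{-j}. \tag{13}$$

**Step 4: Passage to the limit.** We have $\|\varphi_j\|\le1$ and $\|\varphi_{j+1}\|^2\ge\|\varphi_j\|^2+\|d_j\|^2-2^{1-j}$. Hence $\sum_j\|d_j\|^2<\infty$. For $l>i$,
$$\|\varphi_l-\varphi_i\|^2=\sum_{j=i}^{l-1}\bigl(\|d_j\|^2+2(d_j,\varphi_j-\varphi_i)\bigr)\le\sum_{j\ge i}\bigl(\|d_j\|^2+2^{2-j}\bigr).$$
Thus $\varphi_j$ converges in norm, and almost everywhere along a subsequence, to a Borel function $\varphi_\infty$. Dominated convergence gives $\mathbb E_\gamma\varphi_\infty=\kappa$ for every $\gamma$.

By (13), $\|A_j\|\to0$, so $\varphi_\infty(1-\varphi_\infty)=0$ almost everywhere. Monotonicity in $t$ passes to the limit. Therefore $\varphi_\infty=\mathbf 1\{t>T(v)\}$ almost everywhere, where $T(v)=\int_0^\infty(1-\varphi_\infty)\,dt$. By Fatou's lemma, (13) and Lemma 3,
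$$\int_0^1T(v)\,dv\le\iint_\Omega(1-\varphi_0)\,dt\,dv+2<\infty .$$
Redefine $T$ to be zero on the null set where it is infinite. By (4), $W=e^T$ has the required property.

**Step 5: The case $n\le2$.** For $n=1$, equivariance forces $\widehat Q=X_1$, whose level is $1/2$. For $n=2$, it forces $\widehat Q=X_{(1)}+W(X_{(2)}-X_{(1)})$, with $W$ finite and independent of the observations. Given $X_0>X_{(2)}$, the ratio $(X_0-X_{(1)})/(X_{(2)}-X_{(1)})$ has the law of $(e^{\gamma E}-1)/(e^{\gamma E'}-1)$, where $E>E'$ are ordered standard exponentials. This ratio tends to infinity as $\gamma\to\infty$. Hence $\liminf_{\gamma\to\infty}\mathbb P(X_0>\widehat Q)\ge1/3>\tau$. ∎

### A.5 Proof of Lemma 4

Subtract $X_{(1)}$ from $X_{(4)},X_{(3)},X_{(2)}$ and divide by $X_{(5)}-X_{(1)}$. This gives a point $y$ of the simplex $\Delta=\{1>y_0>y_1>y_2>0\}$. Let $\mathcal G$ be generated by $X_0,X_{(1)},X_{(5)},\dots,X_{(n)}$. Given $\mathcal G$, the density of $y$ is proportional on $\Delta$ to a product of three identical generalized Pareto densities. By Lemma 1, $\mathbb E[L\Psi(y)\mid\mathcal G]=0$ for all $\Psi\in C_c^\infty(\Delta)$.

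We repeat Steps 3 and 4 of Section A.4 with $y\in\Delta$ in place of $v$. The class now consists of the smooth functions $\varphi$ on $(0,\infty)\times\Delta$ that have $\varphi_t>0$, have limits $0$ and $1$ at $t=0$ and $t=\infty$, and satisfy
$$\mathbb E[\varphi(t,y)\mid\mathcal G]=1-e^{-t}$$
for each fixed $t$ and all parameters. Start from $\varphi_0=1-e^{-t}$.

Each $A_j=\zeta_j(y)\chi_j(\varphi_j)$ now has compact support in $(0,\infty)\times\Delta$, so no boundary correction is needed. With $L$ acting on $y$, take
$$d_j=L\left[-\frac{A_j\cos(N(y_0+y_1))}{N^2(y_0-y_1)}\right]=A_j\cos(N(y_0+y_1))+O(1/N).$$
The remainder is supported in the support of $A_j$, and its $t$-derivative is also $O(1/N)$. Thus the class is preserved and (13) holds for large $N$.

The limit is $\mathbf 1\{t>T(y)\}$. By Fubini's theorem and dominated convergence, $\mathbb P(T(y)<t\mid\mathcal G)=1-e^{-t}$ for almost every $t$, and hence for every $t$. The statistic $e^{-T(y)}$ is as required. ∎

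### A.6 Proof of Theorem 3

By Theorem 2, it suffices to consider large $n$. By Lemma 4, we may randomize, provided that we use only $X_{(5)},\dots,X_{(n)}$.

Put $p=\tau_n(n+1)/(n-4)$. By fact (i), we may regard the $n-5$ excesses over $X_{(5)}$ and the future excess as i.i.d. $\mathrm{GP}(0,\sigma',\gamma)$. We need a non-negative, scale-equivariant prediction that the future excess surpasses with probability exactly $p$.

Let $\ell=\log(1/p)\ge\log(n-4)$. Since $\ell=o(\sqrt n)$, we can choose $h=h_n$ and integers $M=M_n$ such that
$$\ell=o(M),\qquad M=o(nh),\qquad h=o(n^{-1/2}). \tag{14}$$
In particular, $h\ell\to0$ and $h\ge1/n$ eventually.

**Step 1: Splitting the sample.** Use $\lfloor\sqrt n\rfloor$ excesses to compute an empirical median $\tilde q_{1/2}$ and upper quartile $\tilde q_{3/4}$. Multiply all other excesses, including the future one, by $|\tilde q_{3/4}-2\tilde q_{1/2}|/\tilde q_{1/2}^{\,2}$. We work in these scale-invariant units and condition on this pilot sample. The rescaled variables are i.i.d. $\mathrm{GP}(0,\sigma_n,\gamma)$. If $\gamma>0$, the population value of the multiplier is $\gamma/\sigma'$, so $\sigma_n\to\gamma$ in probability. Denote the rescaled future excess by $x_0$.

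Set aside two more excesses. Apply the construction of Theorem 1 to them, with threshold zero and $\kappa=3p/(2-p)$, and mix the result with an atom at zero of weight $p/2$. This gives a random distribution function $\varphi_*$ on $[0,\infty)$ with
$$\mathbb E\varphi_*(x_0)=p,\qquad\varphi_*(0)\ge p/2 .$$
Call the remaining observations $x_1,\dots,x_m$, where $m\sim n$.

**Step 2: An estimator.** Put $u(x)=1/(1+x)$, $g_1=-\log u$ and $g_2=1-u$. Let $S=(S_1,S_2,S_3)$ be the average of $(g_1,u,u^2)$ over $x_1,\dots,x_m$. When $\nu=S_3-S_2^2>0$, define $\hat\gamma$ and $\hat\sigma=\hat\gamma+\hat d$ as functions of $S$ by
$$\hat\gamma+\hat dS_2=S_1,\qquad\hat\gamma S_2+\hat dS_3=1-S_2. \tag{15}$$
These are the empirical versions of (2) for $g_1$ and $g_2$. On the open set $\mathcal O=\{S:\nu>0,\ \hat\gamma>0,\ \hat\sigma>0\}$, define the estimated cumulative hazard
$$\Lambda(x,S)=\hat\gamma^{-1}\log(1+\hat\gamma x/\hat\sigma).$$

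Suppose $\gamma>0$. Under $\mathrm{GP}(0,\gamma,\gamma)$, we have $\mathbb Eu^j=1/(1+j\gamma)$. The estimating functions $g_1-\gamma$ and $1-(1+\gamma)u$ have covariance matrix $\gamma^2J$, where
$$J=\begin{pmatrix}1&\mathbb Eu\\ \mathbb Eu&\mathbb Eu^2\end{pmatrix}$$
is also the limiting matrix of the system (15). Thus $S$ converges in probability to a point of $\mathcal O$. By (2), the solution of (15) at $\mathbb ES$ is exactly $(\hat\gamma,\hat\sigma)=(\gamma,\sigma_n)$. Since $\gamma^2(J^{-1})_{11}=(1+\gamma)^2$, Lyapunov's theorem and the delta method give
$$\sqrt n(\hat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,(1+\gamma)^2),\qquad\hat\sigma-\sigma_n=O_p(n^{-1/2}). \tag{16}$$

**Step 3: A smoothed step function.** Let $Z_0$ be logistic with location $r_*$ and scale $h$. Let $E_1,E_2$ be standard exponential and $B$ be Bernoulli$(h)$, all independent. Let $H$ and $\eta$ be the distribution functions of $Z=Z_0-BE_1$ and $Z-E_2$, respectively. Then
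$$\eta-\eta'=H.$$
For $1\le r_*\le2\ell$,
$$\eta(0)=\mathbb E[(1+hZ_0)e^{-Z_0};Z_0>0]+\mathbb P(Z_0\le0)=e^{-r_*}(1+O(hr_*)).$$
We can therefore choose $r_*=\ell+O(h\ell)$ so that $\eta(0)=p$. Then $0\le\eta'(0)\le p$ and $H(0)\ge h\,\mathbb P(Z_0\le E_1)\ge chp$.

Let $k_0,k_1,k_2$ be the densities of $Z_0$, $Z_0-E_1$ and $Z_0-E_1-E_2$. We have $H'=(1-h)k_0+hk_1$ and $\eta'=(1-h)k_1+hk_2$, where
$$k_j(r)=\int_0^\infty k_0(r+w)w^{j-1}e^{-w}\,dw,\qquad j=1,2 .$$
Since $k_0$ decreases beyond $r_*$, splitting the integral at $w=r_*$ gives $k_2(r)\le(r_*+1)k_1(r)$ for $r\ge0$. Hence $\eta'\le2H'/h$ there. The logistic density satisfies $|k_0^{(j)}|\le Ch^{-j}k_0$ for $j=1,2$, and $H'$ inherits these bounds. Using $\eta-\eta'=H$, we obtain, for $r\ge0$,
$$|\eta'|+|\eta''|+|\eta'''|\le\frac{CH'}h,\qquad|\eta''''|\le\frac{CH'}{h^2},\qquad H'(r)\le\frac1he^{-(r-r_*)_+/h}. \tag{17}$$

**Step 4: Exact calibration.** Fix a smooth function $0\le\zeta\le1$ with compact support in $\mathcal O$. Constants may depend on $\zeta$, but not on the data. Put
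$$\Theta_\infty(S)=(1-h)\zeta(S)^M/\nu,\qquad\Theta(x,S)=\Theta_\infty(S)\,\eta(\Lambda(x,S)),$$
both extended by zero outside $\mathcal O$. Let $L_{ij}$ be the operator $L$ in the variables $(x,x_i,x_j)$, acting also through $S$. Define
$$\mathcal D\Theta(x)=m^{-2}\sum_{i\ne j}L_{ij}\bigl[g_1(x_i)g_2(x_j)\Theta(x,S)\bigr].$$

The function $g_1(x_i)g_2(x_j)(\Theta-p\Theta_\infty)$ vanishes when $x$, $x_i$ or $x_j$ is zero. For fixed $n$, its weighted derivatives in Lemma 1 are $O(1+g_1(x_i))$, by (17). They are therefore integrable for every real $\gamma$. Lemma 1, applied conditionally on the other observations, gives
$$\mathbb E\,\mathcal D\Theta(x_0)=p\,\mathbb E\,\mathcal D\Theta_\infty .$$
Also, $\mathcal D\Theta(x)\to\mathcal D\Theta_\infty$ as $x\to\infty$, again by (17).

With $\delta=hp/8$, set
$$\Gamma(x)=\mathcal D\Theta(x)+\delta\Bigl(\frac{S_2}{1-p}-u(x)\Bigr),\qquad\varphi(x)=\Gamma(x)+(1-\Gamma(\infty))\varphi_*(x).$$
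Since $\mathbb ES_2=\mathbb Eu(x_0)$, we have $\mathbb E\Gamma(x_0)=p\,\mathbb E\Gamma(\infty)$. Moreover, $\Gamma(\infty)$ is independent of $\varphi_*(x_0)$. Hence, for all parameter values,
$$\mathbb E\varphi(x_0)=p,\qquad\varphi(\infty)=1. \tag{18}$$

**Step 5: $\varphi$ is a distribution function for every sample.** Let $\mathcal S=(1,-(1+x)\partial_x,-\partial_x)$. The operator $L_{ij}$ is the determinant whose rows are $\mathcal S$ in the variables $x$, $x_i$ and $x_j$. The sample averages of $\mathcal Sg_1$ and $\mathcal Sg_2$ are
$$(S_1,-1,-S_2)\quad\text{and}\quad(1-S_2,-S_2,-S_3).$$
By (15), their cross product is $\nu\,(1,\hat\gamma,\hat d)$.

Expand $\mathcal D\Theta$ by the product rule. The terms in which no derivative falls on $S$, with the diagonal $i=j$ added, sum to
$$\nu\bigl(\Theta-(\hat\sigma+\hat\gamma x)\Theta_x\bigr)=(1-h)\zeta^MH(\Lambda).$$
The diagonal carries a factor $1/m$. So does each derivative that falls on $S$, because $(1+x)\partial_x(g_1,u,u^2)$ is bounded. Consequently,
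$$\mathcal D\Theta=(1-h)\zeta^MH(\Lambda)+R,\qquad R=\sum_{|\alpha|\le2}m^{-\max(|\alpha|,1)}\,c_\alpha\cdot\partial_S^\alpha\mathcal S\Theta. \tag{19}$$
The vectors $c_\alpha$ do not depend on $x$ and satisfy $|c_\alpha|\le C(1+S_1)$. They are thus bounded on the support of $\zeta$.

On that support, $(1+x)\Lambda_x$ is bounded above and below by positive constants. The $S$-derivatives of $\Lambda$ are $O(1+\Lambda)$, and they become bounded after one or more applications of $(1+x)\partial_x$. Put $\omega=(M+\Lambda)/(mh)$. From (17) and (19),
$$(1+x)|R'(x)|\le C\zeta^{M-2}H'(\Lambda)(\omega+\omega^2), \tag{20}$$
$$|R(0)|\le Cp\,\zeta^{M-2}M/m,\qquad|R(\infty)|\le CM/m=o(h). \tag{21}$$

We first show that $\Gamma$ is increasing. If $\zeta\ge1/2$ and $\Lambda\le M$, then $\omega=o(1)$. By (20), the derivative of the main term in (19) then dominates $|R'|$. Otherwise, use $1+x\le e^{C\Lambda}$, (14), (17) and (20) to obtain
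$$(1+x)^2|R'|\le\frac Ch\zeta^{M-2}e^{C\Lambda-(\Lambda-r_*)_+/h}\le\frac Ch\bigl(2^{-M}e^{Cr_*}+e^{-M}\bigr)=o(\delta).$$
In this case, $|R'|$ is dominated by the derivative $\delta/(1+x)^2$ of the second term of $\Gamma$.

Next, (21) gives $1-\Gamma(\infty)\ge h/2$, so $\varphi$ is increasing. Finally, $H(0)\ge chp$ and (21) show that $\mathcal D\Theta(0)\ge0$ if $\zeta\ge1/2$, and that $\mathcal D\Theta(0)\ge-C2^{-M}$ otherwise. Hence
$$\varphi(0)\ge-C2^{-M}-\delta+hp/4>0 .$$
All these bounds hold for every sample once $n$ exceeds a deterministic number depending on $\zeta$.

Draw $x^*$ from $\varphi$, return it to the original units, and add $X_{(5)}$. By (18), the resulting predictor $\widehat Q_n$ is exact at level $\tau_n$.

**Step 6: The limit distribution.** When $\zeta(S)=1$, integrating (20) and using (21) gives
$$\sup_{x\ge0}|\varphi(x)-H(\Lambda(x,S))|=o(1), \tag{22}$$
uniformly in the sample. Take a sequence of cutoffs that are eventually equal to one on each compact subset of $\mathcal O$. Let $\zeta=\zeta_n$ move through this sequence slowly enough that Step 5 and (22) remain valid. This choice does not depend on the parameters.

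Now let $\gamma>0$. Then $\mathbb P(\zeta_n(S)=1)\to1$. Since $Z=\ell+O_p(h\ell)$, equations (14) and (22) give
$$r:=\Lambda(x^*,S)=\ell+o_p(\ell/\sqrt n).$$
In the rescaled units, $\widehat Q_n-X_{(5)}$ and $q(1-\tau_n)-X_{(5)}$ are, respectively,
$$\frac{\hat\sigma}{\hat\gamma}\bigl(e^{\hat\gamma r}-1\bigr)\qquad\text{and}\qquad\frac{\sigma_n}{\gamma}\bigl(e^{\gamma\ell'}-1\bigr).$$
Here $\ell'=\ell+O_p(1/n)$, because the survival probability at $X_{(5)}$ is $1+O_p(1/n)$. By (16) and $\ell\to\infty$, the logarithm of their ratio is
$$(\hat\gamma-\gamma)\ell+o_p(\ell/\sqrt n).$$
Finally, $\ell/\sqrt n\to0$, $\ell\sim\log(1/\tau_n)$, and $X_{(5)}/q(1-\tau_n)\to0$ in probability. The stated limit follows from (16). ∎
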